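# A short proof of the approximation scheme for capacitated assortment and price optimization with disjoint consideration sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit capacitated assortment and price optimization under the multinomial logit model with disjoint consideration sets, finitely many price levels and one shared capacity constraint. Chen and Jiang proposed a fully polynomial-time approximation scheme for this problem, with an optimal solution when all products have the same weight. We give a short, self-contained proof of both results. Our scheme rounds once and then uses only the textbook knapsack recursion. The number of customer segments is arbitrary, and the bounds on the number of arithmetic operations do not depend on the capacity, weights, prices or utilities.

*Keywords:* Assortment optimization; Price optimization; Multinomial logit model; Disjoint consideration set; Approximation scheme

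## 1. Introduction and related literature

A retailer often serves groups of customers who want unrelated products. In an appliance store, a customer who needs a refrigerator will not buy a dishwasher instead, yet both appliances take up floor space. The store must decide which models to display and what to charge for each. When every segment chooses within its own group of products according to a multinomial logit (MNL) model, this is the capacitated assortment and price optimization problem (CAPOP) with disjoint consideration sets.

Chen and Jiang [2] introduce this problem. Their main result is a fully polynomial-time approximation scheme (FPTAS) that is exact when the weights are identical. They divide the capacity among segments by a dynamic program with a state for every integer capacity. They characterize each segment's revenue as a fixed point and solve a series of multiple-choice fractional knapsack problems. The copy of [2] available to us ends at its Lemma 2, so we take the result as stated in its abstract and contributions (c) and (d), and do not compare explicit running times.

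For a single ratio, Hashizume et al. [8] and Billionnet [1] obtain approximation schemes by repeatedly calling a scheme for the linear knapsack problem. Mittal and Schulz [11] and Désir et al. [4] treat sums of ratios, in time that is polynomial when the number of ratios is fixed. Segev [13] gives an FPTAS for the capacitated nested logit problem through a continuous-state dynamic program, its discretization and a sensitivity analysis. The argument closest to ours is that of Deng et al. [3, Section 6.2], for a different problem with one MNL ratio. They test revenue targets on a geometric grid and round the linearized profits at a separate scale for each target. They also use the inequality that appears below as (4).

In this paper, we measure revenue targets and linearized profits in one unit, common to all segments. A single integer then serves as a segment's revenue target and as its profit in a knapsack problem across segments. The tools are classical: the linearization goes back to Dinkelbach [5], and profit rounding to Ibarra and Kim [9] and Lawler [10].

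The contributions are as follows. (a) We prove the FPTAS with one rounding step, whose entire error analysis is Lemma 1. The proof needs no fixed-point computation, inner approximation scheme, geometric grid or discretized denominator. (b) The scheme never enumerates capacities, so it is polynomial when the capacity is written in binary. (c) We derive the exact algorithm for identical weights from the same identity. This last part adapts the line-crossing argument of Rusmevichientong et al. [12], which was used for prices by Gallego and Topaloglu [7] and for a shared cardinality constraint by Feldman and Topaloglu [6]. We claim no new idea for it.

## 2. Modeling framework

There are $n$ products and $L$ segments. Segment $l$ arrives with probability $\alpha^l$ and considers the products in $N_l$, where $N_1,\dots,N_L$ are disjoint. Product $i$ has a positive integer weight $w_i$ and $m$ price levels. At level $j$, it has price $p_{ij}\ge0$ and utility $v_{ij}\ge0$. The capacity is a positive integer $c$, and all data are rational. We need no monotonicity relation between prices and utilities.

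An *assortment* $S$ is a set of pairs $(i,j)$ in which each product appears at most once. Let $w(S)=\sum_{(i,j)\in S}w_i$, and let $S_l$ consist of the pairs of $S$ with $i\in N_l$. The CAPOP is

$$
z^*=\max_{w(S)\le c}R(S),\qquad 
R(S)=\sum_{l=1}^L\alpha^l\,\frac{\sum_{(i,j)\in S_l}p_{ij}v_{ij}}{1+\sum_{(i,j)\in S_l}v_{ij}}. \tag{1}
$$

As observed in [2], it is NP-hard, since one product per segment already gives the knapsack problem.

We delete products that weigh more than $c$ or belong to no segment, and then delete empty segments. Thus $L\le n$, and every product is feasible on its own. Let

$$
\rho=\max_{l,\ i\in N_l,\ j}\ \frac{\alpha^l p_{ij}v_{ij}}{1+v_{ij}}
$$

be the best revenue from offering one product. Each offered product contributes at most $\rho$ to (1), so

$$
\rho\le z^*\le n\rho. \tag{2}
$$

If no product remains or $\rho=0$, the empty assortment is optimal. We therefore assume $\rho>0$.

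Running times count arithmetic operations, including comparisons and rounding to integers. All numbers computed below have polynomial bit length, so the algorithms also take polynomial time in the bit model.

## 3. Solution approach

We build a short list of candidate assortments for each segment and then choose one candidate per segment.

Fix a unit of revenue $\delta>0$, and put $a_{ij}=\alpha^lp_{ij}/\delta$ for $i\in N_l$. For an assortment $S$ within one segment and a real number $t$, define

$$
V(S)=\sum_{(i,j)\in S}v_{ij},\qquad 
r(S)=\frac{\sum_{(i,j)\in S}v_{ij}a_{ij}}{1+V(S)},\qquad 
G_t(S)=\sum_{(i,j)\in S}v_{ij}(a_{ij}-t).
$$

The revenue of a general assortment is then $R(S)=\delta\sum_l r(S_l)$. Within one segment, the definitions give the identity

$$
G_t(S)-t=(1+V(S))\,(r(S)-t).
$$

Since $1+V(S)\ge1$, it follows that

$$
r(S)\ge t\iff G_t(S)\ge t, \tag{3}
$$

$$
r(S)\ge t\ \Longrightarrow\ G_t(S)\ge r(S). \tag{4}
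$$

### 3.1. Arbitrary weights

Say that an assortment $S$ within one segment *certifies* the integer $k$ if

$$
\sum_{(i,j)\in S}\big\lfloor v_{ij}(a_{ij}-k)\big\rfloor\ \ge\ k. \tag{5}
$$

In particular, the empty assortment certifies $0$. The next lemma shows that this test never overstates revenue and loses at most one unit per product.

**Lemma 1.** *Let $S$ be an assortment within one segment.*

*(a) If $S$ certifies $k$, then $r(S)\ge k$.*

*(b) $S$ certifies $k=\lceil r(S)\rceil-|S|$.*

**Proof.** (a) Inequality (5) gives $G_k(S)\ge k$, and (3) applies.

(b) We may assume $S\ne\emptyset$. Then $k\le r(S)$, so $G_k(S)\ge r(S)$ by (4). The left side of (5) is therefore at least $r(S)-|S|$. Being an integer, it is at least $k$. ∎

For fixed $k$, condition (5) is linear with integer coefficients, so the usual knapsack recursion applies to it. We recall that recursion for completeness.

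**Lemma 2.** *Consider nonempty lists containing $H$ options in total, each option having a nonnegative weight and a nonnegative integer profit. A selection takes at most one option from each list. Given an integer $K\ge1$, the least weight of a selection with profit at least $x$ can be computed for all $x=0,\dots,K$ in $O((H+1)K)$ operations. A minimizer for any given $x$, if one exists, can be found within the same bound.*

**Proof.** Let $W_h(x)$ be this least weight when only the first $h$ lists are used. Then $W_h(x)=0$ for $x\le0$. For $x>0$ we have $W_0(x)=\infty$ and

$$
W_h(x)=\min\Big\{W_{h-1}(x),\ \min_{(u,q)\text{ in list }h}\big[u+W_{h-1}(x-q)\big]\Big\},
$$

where $u$ is an option's weight and $q$ its profit. Fill in the table and backtrack. ∎

Given a rational $\varepsilon\in(0,1)$, set

$$
\delta=\varepsilon\rho/n,\qquad K=\lfloor n^2/\varepsilon\rfloor.
$$

**Algorithm 1.**

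1. For each segment $l$ and each $k=0,\dots,K$, find a lightest assortment $T_l(k)$ within segment $l$ that certifies $k$, if there is one.
2. Give each $T_l(k)$ the profit $k$. Find the largest integer $x\le K$ for which some choice of at most one candidate per segment has profit at least $x$ and weight at most $c$. Return the union of the chosen candidates.

Step 2 is Lemma 2 with one list per segment. Step 1 is also an instance of Lemma 2. Indeed, a product's weight does not depend on its price, so we may keep only the price level with the largest profit $\lfloor v_{ij}(a_{ij}-k)\rfloor$, and drop the product if this profit is not positive. Each remaining product is a list with one option.

**Theorem 1.** *For every instance of (1) and every rational $\varepsilon\in(0,1)$, Algorithm 1 returns a feasible assortment with revenue at least $(1-\varepsilon)z^*$ in $O(mn^3/\varepsilon+n^5/\varepsilon^2)$ operations.*

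**Proof.** Let $S^*$ be optimal, and put $k_l=\max\{0,\lceil r(S_l^*)\rceil-|S_l^*|\}$. Then $r(S_l^*)-|S_l^*|\le k_l\le r(S_l^*)$. Summing over $l$ and using (2) gives

$$
z^*/\delta-n\ \le\ \sum_l k_l\ \le\ \lfloor z^*/\delta\rfloor\ \le\ K.
$$

By Lemma 1(b), either $S_l^*$ or the empty assortment certifies $k_l$. Hence $T_l(k_l)$ exists and weighs at most $w(S_l^*)$. These candidates together fit within the capacity, so Step 2 finds $x\ge\sum_l k_l$. The returned assortment is feasible, and by Lemma 1(a) and (2) its revenue is at least

$$
\delta x\ \ge\ z^*-n\delta\ =\ z^*-\varepsilon\rho\ \ge\ (1-\varepsilon)z^*.
$$

Step 1 takes $O(|N_l|(m+K))$ operations for each pair $(l,k)$, and Step 2 takes $O(LK^2)$. The total is $O(nmK+nK^2)$. ∎

### 3.2. Identical weights

When all weights equal $w_1$, the constraint becomes $|S|\le B$, where $B=\min\{n,\lfloor c/w_1\rfloor\}$. Sorting now maximizes $G_t$, so the candidates can be built without rounding.

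**Theorem 2.** *If all weights are identical, an optimal solution of (1) can be found in $O(n^3m^2(m+\log n))$ operations.*

**Proof.** Take $\delta=1$, fix a segment $l$, and let $n_l=|N_l|$. For a given $t$, assign each product a price level maximizing $v_{ij}(a_{ij}-t)$. Drop the products for which this value is not positive, and sort the rest by decreasing value. The first $b$ products, or all of them if fewer remain, maximize $G_t$ among the segment's assortments of size at most $b$.

This rule depends only on the order of the $n_lm$ lines $t\mapsto v_{ij}(a_{ij}-t)$ and the zero line. Crossings of distinct lines cut the real axis into $O(n_l^2m^2)$ open intervals, on each of which the order is constant. Apply the rule at one point of each interval. The resulting assortment is a maximizer throughout that interval and, by continuity, on its closure.

Let $S$ be any assortment in the segment with $|S|\le b$. The number $t=r(S)$ lies in one of these closures. The corresponding assortment $T$ satisfies $G_t(T)\ge G_t(S)=t$, so $r(T)\ge r(S)$ by (3). Hence the best assortment generated for the size limit $b$, denoted $U_l(b)$, is optimal for that limit.

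Let $\Theta_l(b)$ be the best revenue from the first $l$ segments using at most $b$ products. Then $\Theta_0\equiv0$ and

$$
\Theta_l(b)=\max_{0\le b'\le b}\big\{r(U_l(b'))+\Theta_{l-1}(b-b')\big\}. \tag{6}
$$

Thus $z^*=\Theta_L(B)$, and backtracking gives an optimal assortment.

Each interval takes $O(n(m+\log n))$ operations, because running sums give the revenues for all $b\le B$ at once. There are $O(n^2m^2)$ intervals in total. Sorting the crossings and evaluating (6) fit within the stated bound. ∎

Using Theorem 2 when the weights are identical and Algorithm 1 otherwise gives an FPTAS that is exact for identical weights. This is the main result of [2].

### 3.3. Remarks on the running time

The following refinements are not needed for the proof above.

**Remark 1.** The guarantee in Theorem 1 uses only $n\delta\le\varepsilon z^*$ and $\lfloor z^*/\delta\rfloor\le K$. Run Algorithm 1 with $\delta=\varepsilon\gamma/n$ and $K=\lfloor 2n/\varepsilon\rfloor$ for each $\gamma=2^h\rho$, $h=0,\dots,\lfloor\log_2n\rfloor$, and keep the best output. Every output is feasible. By (2), one run has $\gamma\le z^*<2\gamma$ and so meets both conditions. This gives the same guarantee in $O((mn^2/\varepsilon+n^3/\varepsilon^2)\log(2n))$ operations.

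**Remark 2.** When $c$ is small, the tables can be indexed by weight instead. Keep $\delta$ and $K$ as in Section 3.1. Maximizing $G_t$ in segment $l$ under a weight limit $b\le c$ is a 0–1 knapsack problem once the best price levels are chosen, and takes $O(n_l(m+c))$ operations. By (3), bisection over $t\in\{0,\dots,K\}$ finds an assortment whose value of $r$ is within one of the best for that limit. Recursion (6), with $b$ now denoting weight, combines these assortments and loses at most $L\delta\le\varepsilon z^*$. The total is $O(nc(m+c)\log(2n/\varepsilon))$ operations.
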